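# Optimal Learning of Market Equilibria from Semi-bandit Feedback with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study equilibrium learning in markets with monetary transfers. In each round, a platform sees a context, executes a set of disjoint trades, sets payments, and receives noisy utilities for those trades. Its loss is the smallest subsidy that would make the outcome stable. Jagadeesan, Wei, Wang, Jordan and Steinhardt obtained $\sqrt T$ regret for two-sided one-to-one markets, and asked whether their approach extends to Walrasian equilibria in general.

We answer this question by classifying the minimax rates. With unrestricted preferences, the regret has order $\sqrt T$ if the market's packing polytope is integral, and order $T^{2/3}$ in every other market, even when an equilibrium is guaranteed to exist. The slower rate already holds for two gross-substitutes buyers and four goods. For polyhedral preference domains, the possible exponents above $1/2$ are exactly $2/3,\ 4/7,\ 8/15,\dots$.

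One algorithm, SquareCB.Market, attains all of these rates. It accesses the preference class through an online regression oracle, and its dependence on the size of the class is also optimal. It allocates by the log-barrier rule that Qin and Zhang designed for combinatorial semi-bandits. In integral markets, the Lagrange multipliers of that rule supply the prices.

## 1 Introduction

Equilibrium learning is a sequential problem in which a platform decides who trades with whom, and at what price, while it is still learning what the participants want. For example, a ride-hailing service pairs riders with drivers and sets fares. A labor platform assigns teams of workers to firms and sets wages. High total welfare is not enough in these applications, because a group that can do better on its own has a reason to leave.

A market consists of $n$ participants and a finite set of possible trades. In round $t$, a context $x_t$ determines each participant's mean utility for each trade. The learner chooses disjoint trades and transfers, and observes feedback on the chosen trades only. Its regret is the total subsidy needed to stabilize its $T$ outcomes.

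Jagadeesan et al. (2023) introduced this loss under the name *Subset Instability*. For two-sided one-to-one markets with tabular, typed or linear preferences, they showed that optimism gives $\tilde O(\sqrt T)$ regret. They closed by asking in which other settings equilibria can be learned. In particular, they asked about participants with several partners, and about Walrasian equilibria in general.

**Our contributions.** We start from SquareCB.Comb (Qin and Zhang, 2026), which maximizes predicted reward plus a log-barrier over the polytope of marginal probabilities. Its first-order optimality condition was used to bound the cost of exploration. We observe that the same inequality bounds the cost of paying every coalition an optimistic estimate of its value. This leads to the following results, where $N$ is the size of the preference class.

- **Integral markets.** A polynomial-time reduction to regression has regret $O(\sqrt{nDT\log N})$, where $D$ is the number of (participant, trade) pairs (Theorem 1).
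- **All other markets.** The minimax regret is $\Theta(T^{2/3}(\log N)^{1/3})$. The same rate holds under gross substitutes. Walrasian equilibria are therefore learnable, but no algorithm retains the $\sqrt T$ rate (Theorems 1, 4 and 5).
- **Structured preferences.** Every market with a polyhedral preference domain has a *depth* $\ell\in\{1,2,\dots,\infty\}$. At finite depth, the minimax regret is $\Theta(T^{\alpha}(\log N)^{1-\alpha})$ with $\alpha=2^\ell/(2^{\ell+1}-1)$. At infinite depth it is $O(\sqrt{T\log N})$. Every depth occurs (Theorems 2–5).

**Table 1.** Cumulative instability, omitting factors that depend only on the market and the domain.

| Source | Market | Preferences | Regret |
|---|---|---|---|
| Jagadeesan et al. (2023) | two-sided, one-to-one | tabular, typed, linear | $\tilde O(\sqrt T)$ |
| This paper | any integral market | unrestricted | $\Theta(\sqrt{T\log N})$ |
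| This paper | any other market | an equilibrium exists | $\Theta(T^{2/3}(\log N)^{1/3})$ |
| This paper | $\ge2$ buyers, $\ge4$ goods | gross substitutes | $\Theta(T^{2/3}(\log N)^{1/3})$ |
| This paper | any | polyhedral, finite depth | $\Theta(T^\alpha(\log N)^{1-\alpha})$ |

## 2 Related Work

**Bandit learning in markets.** The closest work is Jagadeesan et al. (2023). We take from them both the loss and the idea of pricing by the dual of an optimistic market. Their optimism comes from confidence intervals, which a regression oracle does not provide. Min et al. (2022) and Erginbas et al. (2023) extend the optimistic approach to Markov matching markets and to recommendation with prices. Liu et al. (2020) and Lin et al. (2026) study per-player regret in matching without transfers. To our knowledge, no earlier work classifies markets by their instability rate.

**Reductions to regression.** Foster and Rakhlin (2020) reduced contextual bandits to online regression, and Foster et al. (2020) expressed the sampling rule through a log-barrier. Qin and Zhang (2026) moved the barrier to the marginal polytope of a combinatorial action set. Lemma 1 below is their optimality certificate, with weights added. Their theorem gives $\sqrt T$ *welfare* regret in every market, so the slower rates in Table 1 are due entirely to pricing.

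**Partial monitoring and intermediate rates.** The learner never observes its instability, so our problem is a form of partial monitoring. Finite games of that kind have no rate strictly between $\sqrt T$ and $T^{2/3}$ (Bartók et al., 2014). That theorem does not apply here, since transfers are continuous and the loss is nonlinear in the utilities. Lattimore (2022) constructed infinite games with intermediate rates, and a finite game with exponent $4/7$ under Rustichini's regret. Our sequence of exponents also appears in batched bandits (Perchet et al., 2016), although our learner is fully adaptive.

Our analysis uses a modulus of continuity in the tradition of Donoho and Liu (1991) and of the Decision-Estimation Coefficient (Foster et al., 2021). The recursion that defines depth resembles the singularity degree of Sturm (2000).

**Existence of equilibria.** The link between equilibria and linear programming is classical (Shapley and Shubik, 1971; Kaneko and Wooders, 1982; Bikhchandani and Mamer, 1997). Integral markets are the normal hypergraphs of Lovász (1972).

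## 3 Preliminaries

**Basic notations.** We write $x_+=\max\{x,0\}$, and $y(V)=\sum_{i\in V}y_i$ for $y\in\mathbb R^n$.

**Markets.** There is a set $\mathcal A$ of $A$ trades. Trade $a$ involves a nonempty set $V_a\subseteq[n]$, and every participant belongs to some trade. Let $D=\sum_a|V_a|\ge n$. Define

$$\mathcal P=\Big\{q\in\mathbb R_+^A:\sum_{a:\,i\in V_a}q_a\le1\ \text{ for all } i\Big\},\qquad \mathcal S=\mathcal P\cap\{0,1\}^A,\qquad \bar{\mathcal S}=\mathrm{conv}(\mathcal S).$$

Elements of $\mathcal S$ are *allocations*, and $a\in s$ means $s_a=1$. The market is *integral* if $\mathcal P=\bar{\mathcal S}$.

A *profile* $u\in\mathbb R^D$ lists a utility $u_i(a)$ for each trade $a$ and each $i\in V_a$. The surplus of a trade is $u(a)=\sum_{i\in V_a}u_i(a)$. We set

$$\langle u,q\rangle=\sum_au(a)q_a,\qquad \|u\|_q^2=\sum_aq_a\sum_{i\in V_a}u_i(a)^2 .$$

The optimal welfare, the gap of an allocation and the gap of a trade are

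$$W(u)=\max_{s\in\mathcal S}\langle u,s\rangle,\qquad G_u(s)=W(u)-\langle u,s\rangle,\qquad \Delta_a(u)=\min_{s\ni a}G_u(s).$$

A vector $y\in\mathbb R^n$ *covers* $g\in\mathbb R^A$ if $y\ge0$ and $y(V_a)\ge g(a)$ for all $a$. By linear programming duality,

$$\mathrm{LP}(g):=\max_{q\in\mathcal P}\sum_ag(a)q_a=\min\{y([n]):y\text{ covers }g\}.$$

We apply both notions to a profile through its surpluses.

**Instability.** An *outcome* $(s,\tau)$ is an allocation together with transfers that sum to zero within each executed trade. A member $i$ of an executed trade $a$ has payoff $\pi_i=u_i(a)+\tau_i$. An idle participant has payoff $0$. The instability is

$$I(s,\tau;u)=\min\{\sigma([n]):\sigma\ge0,\ \pi+\sigma\text{ covers }u\}.$$

Since $\pi([n])=\langle u,s\rangle$, duality gives

$$I(s,\tau;u)\ \ge\ \mathrm{LP}(u)-\langle u,s\rangle\ \ge\ G_u(s).\tag{1}$$

An *equilibrium* is an outcome with $I=0$. One exists exactly when $\mathrm{LP}(u)=W(u)$.

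In two-sided markets, $I$ is the subsidy form of Subset Instability. Its other form is the largest gain that any coalition can obtain by leaving. In any market that gain lies between $I/(n+A)$ and $I$, because we can pay each participant and each trade its own shortfall. Our classification therefore holds for both forms.

**Assumption 1 (Existence).** There is a known nonempty domain $\mathcal U\subseteq[-\frac12,\frac12]^D$ such that $\mathrm{LP}(u)=W(u)$ for all $u\in\mathcal U$.

**Assumption 2 (Realizability).** The learner knows a class $\mathcal F$ of maps from contexts to $\mathcal U$ that contains the true map $f^\star$.

A domain is *polyhedral* if it is a finite union of polytopes. The *unrestricted* domain consists of all profiles in $[-\frac12,\frac12]^D$ that have an equilibrium. It is polyhedral, because $\mathrm{LP}-W$ is piecewise affine.

**Interaction protocol.** In round $t=1,\dots,T$:

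1. The environment reveals a context $x_t$, which may depend on the past. Let $u_t=f^\star(x_t)$.
2. The learner chooses an outcome $(s_t,\tau_t)$.
3. For each $a\in s_t$ and $i\in V_a$, the learner observes a number in $[-1,1]$ with conditional mean $u_{t,i}(a)$.

The regret is $\mathrm{Regret}(T)=\sum_tI(s_t,\tau_t;u_t)$.

**Running examples.**

- *Two-sided matching.* Trades are the edges of a bipartite graph. This market is integral.
- *Roommates.* Trades are the edges of an arbitrary graph. The market is integral only if the graph is bipartite.
- *Combinatorial markets.* The participants are buyers and goods, and each good is represented by a seller with zero utility. A trade gives one bundle to one buyer. The equilibria are the Walrasian equilibria, with sellers' payoffs as prices. Gross-substitutes valuations in $[0,\frac12]$ satisfy Assumption 1 (Kelso and Crawford, 1982). They form a polyhedral domain, since they are characterized by finitely many disjunctions of linear exchange inequalities (Fujishige and Yang, 2003).

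**Online regression oracle.** After seeing $x_t$, the oracle predicts a profile $\hat u_t\in[-1,1]^D$. It then receives that round's feedback.

**Assumption 3 (Oracle).** For a known number $\mathsf{Est}>0$,

$$\mathbb E\sum_{t=1}^T\|\hat u_t-u_t\|_{s_t}^2\le\mathsf{Est}.$$

Under realizability, the left side is at most the oracle's expected square-loss regret. One round's square loss is $1/(8n)$-exp-concave, so exponential weights gives $\mathsf{Est}=8n\ln|\mathcal F|$ (Cesa-Bianchi and Lugosi, 2006). Without contexts, running averages give $\mathsf{Est}=O(D\log T)$ on every domain.

## 4 Proposed Algorithm

SquareCB.Market first chooses a lottery over allocations. It then assigns each trade an optimistic surplus, and computes the cheapest target payoffs that cover these surpluses. Each executed trade pays its members their targets, less an equal share of its predicted deficit.

**Algorithm 1: SquareCB.Market**

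*Input:* a regression oracle, parameters $\gamma,\Gamma>0$, and a mode. Set $\mathcal K=\mathbb R^D$ in Mode 1 and $\mathcal K=\mathcal U$ in Mode 2.

In each round:

1. Observe the context and obtain the prediction $\hat u$.
2. Compute
$$p=\arg\max_{q\in\bar{\mathcal S}}\ \langle\hat u,q\rangle+\frac1\gamma\sum_a|V_a|\log q_a.\tag{2}$$
3. For each trade, compute
$$g(a)=\max_{u\in\mathcal K}\ \big\{u(a)-\Gamma\|u-\hat u\|_p^2\big\}.\tag{3}$$
4. Find $y$ that covers $g$ with $y([n])=\mathrm{LP}(g)$.
5. Draw $s\in\mathcal S$ with $\mathbb E[s]=p$. For $a\in s$ and $i\in V_a$, set
$$\tau_i=y_i-\hat u_i(a)-\rho_a,\qquad \rho_a=\frac{y(V_a)-\hat u(a)}{|V_a|}.$$
6. Play $(s,\tau)$ and pass the feedback to the oracle.

The choice of $\rho_a$ makes the transfers of each trade sum to zero.

**Mode 1: prices from the barrier.** This mode ignores the domain, and (3) has the closed form

$$g(a)=\hat u(a)+\frac{|V_a|}{4\Gamma p_a}.\tag{4}$$

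When $\Gamma=\gamma/4$, this is the gradient of the objective in (2). In an integral market, (2) is a concave program with one linear constraint per participant, and its Lagrange multipliers are a valid $y$. A Carathéodory decomposition of $p$ implements Step 5. Each round therefore takes polynomial time, up to numerical precision.

**Mode 2: prices from the domain.** Here optimism ranges only over profiles in $\mathcal U$. Feedback on one trade can then rule out a high surplus on another. Step 3 solves one convex quadratic program for each trade and each polytope of $\mathcal U$.

### 4.1 Regret Analysis of SquareCB.Market

We first give bounds with absolute constants.

**Theorem 1 (Mode 1).** Suppose Assumptions 1–3 hold.

(a) In an integral market, $\gamma=\sqrt{DT/\mathsf{Est}}$ and $\Gamma=\gamma/4$ give
$$\mathbb E[\mathrm{Regret}(T)]\le4\sqrt{DT\,\mathsf{Est}}.$$

(b) In any market, the parameters specified in Appendix A give
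$$\mathbb E[\mathrm{Regret}(T)]=O\Big((n^2D\,\mathsf{Est})^{1/3}T^{2/3}+\sqrt{nDT\,\mathsf{Est}}\Big).$$

To locate a given domain between these two rates, we measure the cost of pricing for several profiles at once.

**Definition 1 (Pricing modulus).** For $w\in[-1,1]^D$ and $\eta,\varepsilon\ge0$, let

$$\mathcal B(w;\eta,\varepsilon)=\big\{u\in\mathcal U:\ (u_i(b)-w_i(b))^2\le\eta\,\Delta_b(w)+\varepsilon^2\ \text{ for all }b\in\mathcal A,\ i\in V_b\big\}.$$

A *configuration* $\xi=(w,(u^a)_{a\in\mathcal A})$ consists of a center $w\in[-1,1]^D$ and one profile $u^a\in\mathcal U$ for each trade. Its *excess* is

$$\phi(\xi)=\Big(\mathrm{LP}\big((u^a(a))_{a\in\mathcal A}\big)-W(w)\Big)_+ .$$

The modulus $\omega(\eta,\varepsilon)$ is the supremum of $\phi(\xi)$ over configurations with every $u^a\in\mathcal B(w;\eta,\varepsilon)$.

Informally, $\mathcal B$ contains the profiles that remain plausible after $1/\varepsilon^2$ rounds in which the learner gives up $1/\eta$ welfare. The excess is the extra money needed to satisfy every trade under its own most favorable profile.

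From here on, $c$ and $C$ denote positive constants that depend only on the market and the domain. Their values may change from line to line.

**Theorem 2 (Depth).** For every market and polyhedral domain satisfying Assumption 1, there is a unique $\ell\in\{1,2,\dots,\infty\}$ with the following properties, where $\beta=1-2^{-\ell}$.

(a) $\omega(\eta,\varepsilon)\le C(\eta^\beta+\varepsilon)$ for all $\eta,\varepsilon\ge0$.

(b) If $\ell<\infty$, then $\omega(\eta,0)\ge c\,\eta^\beta$ for all $\eta\in(0,1]$.

We call $\ell$ the *depth*, and set $\alpha=1/(1+\beta)$. Appendix B computes $\ell$ by a finite procedure.

**Theorem 3 (Mode 2).** Suppose Assumptions 1–3 hold, the domain is polyhedral, and $\mathsf{Est}\le T$. Take $\gamma=(T/\mathsf{Est})^{1-\alpha}$ and $\Gamma=C(T/\mathsf{Est})^{\alpha}$ for a suitable $C$. Then

$$\mathbb E[\mathrm{Regret}(T)]\le C\,T^\alpha\,\mathsf{Est}^{1-\alpha}.$$

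For a finite class the bound is $O(T^\alpha(\log|\mathcal F|)^{1-\alpha})$. Without contexts it is $\tilde O(T^\alpha)$ over the whole domain.

**Extension: changing participants.** The proof of Theorem 1 treats each round separately, so the market may change over time. Consider two-sided markets in which at most $n$ members of a population of size $n_0$ appear in each round, and each member has a $d$-dimensional linear utility. One online linear regression per member (Vovk, 2001) gives $\mathsf{Est}=\tilde O(n_0d)$, and hence regret $\tilde O(n\sqrt{n_0dT})$. This improves the $\tilde O(d\sqrt{n_0nT})$ bound of Jagadeesan et al. when $d\gg n$. Their bound remains better for small $d$ and for tabular preferences.

### 4.2 Proof sketch of Theorems 1 and 3

The instability of one round splits into three parts (Lemma 2):

- the promised money that the lottery does not produce, $\mathrm{LP}(g)-\langle\hat u,p\rangle$;
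- the true surplus that $y$ fails to cover;
- the prediction error on executed trades.

Definition (3) charges the second part to the oracle, and Cauchy–Schwarz does the same for the third. For the first part we use the optimality condition of (2):

$$\langle\hat u,q-p\rangle+\frac1\gamma\sum_a|V_a|\frac{q_a}{p_a}\le\frac D\gamma\qquad\text{for all }q\in\bar{\mathcal S}.\tag{5}$$

When $\bar{\mathcal S}=\mathcal P$ and $g$ is the gradient of (2), this says exactly that the first part is at most $D/\gamma$.

In other markets, $\mathrm{LP}(g)$ may be attained at a fractional point that no lottery implements. Inequality (5) still shows that each trade is sampled at a rate inversely proportional to its gap. This places the maximizers in (3) inside a set $\mathcal B$, and the modulus bounds the first part.

## 5 Lower Bound

The exponents of Theorem 3 cannot be improved at any finite depth.

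**Theorem 4 (Lower bound).** Let the domain be polyhedral with finite depth. For all $N\ge A$ and $T\ge C\log N$, there is a class $\mathcal F$ with $|\mathcal F|\le N$ such that every algorithm has

$$\mathbb E[\mathrm{Regret}(T)]\ge c\,T^\alpha(\log N)^{1-\alpha}$$

in some realizable environment. For $N=A$, a single context suffices. The same bound holds with $\alpha=1/2$ and $N\ge2$ for the unrestricted domain of an integral market.

It remains to compute depths.

**Theorem 5 (Depths of markets).**

(a) In an integral market, every polyhedral domain has infinite depth.

(b) In every other market, the unrestricted domain has depth $1$.

(c) With at least two buyers and four goods, the gross-substitutes domain has depth $1$.

(d) For every $\ell\ge1$, some roommates market with $2\ell+1$ participants has a polyhedral domain of depth $\ell$.

Three roommates illustrate part (b). Up to scaling, let the pairs $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ have surpluses $1$, $\theta$ and $1-\theta$, with $\theta$ near $1/2$. The right allocation is clearly $\{1,2\}$. However, the only stable payoffs are $(\theta,1-\theta,0)$, and every observation of $\theta$ costs constant welfare.

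**Minimax optimality.** Theorems 1–5 establish our rows of Table 1, with no logarithmic gap in $T$ or $\log N$.

The size dependence in Theorem 1(a) is also optimal in the worst case, up to logarithms. Suppose that all $A$ trades involve all $n$ participants, who receive identical feedback. By (1), this problem is at least as hard as an $A$-armed contextual bandit scaled by $n$. The lower bound of Agarwal et al. (2012) then gives $\tilde\Omega(n\sqrt{AT\log N})=\tilde\Omega(\sqrt{nDT\log N})$.

The results have three limits. The constants in Theorems 2–4 may be exponential in the size of the market. We do not claim polynomial running time in non-integral markets, where maximizing welfare can be NP-hard. Finally, a particular domain of infinite depth, such as a single profile, can have regret below $\sqrt T$.

## Appendix A. Regret Guarantees of SquareCB.Market in Mode 1

Fix a round, and condition on the past and the context. Write $u$ for the true profile and $h=u-\hat u$. Since $\mathbb E[s]=p$, Assumption 3 bounds the expected sum of $\|h\|_p^2$ over all rounds by $\mathsf{Est}$. Let $e_0=\mathsf{Est}/T$. Adding the constraints of $\mathcal P$ gives $\sum_a|V_a|q_a\le n$ for every $q\in\mathcal P$.

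### A.1 Lemmas common to both modes

**Lemma 1 (Barrier certificate; Qin and Zhang, 2026).** Inequality (5) holds. Consequently,

$$W(\hat u)-\langle\hat u,p\rangle\le D/\gamma\qquad\text{and}\qquad 1/p_a\le D+\gamma\Delta_a(\hat u)\ \text{ for all }a.$$

*Proof.* Each single trade is an allocation, so $\bar{\mathcal S}$ contains a positive vector, and hence $p>0$. The derivative of the objective at $p$ in direction $q-p$ is nonpositive, which is (5).

For the first consequence, take $q$ to be an optimal allocation for $\hat u$. For the second, take $q$ to be the best allocation containing $a$, and use $\langle\hat u,p-q\rangle\le\Delta_a(\hat u)$. ∎

**Lemma 2 (Instability decomposition).** Let $v=\sum_a(u(a)-y(V_a))_+$. Then

$$\mathbb E_s\,I(s,\tau;u)\le\mathrm{LP}(g)-\langle\hat u,p\rangle+2v+2\sqrt n\,\|h\|_p .$$

*Proof.* Fix $s$. Pay $(y_i-\pi_i)_+$ to each participant, and pay $(u(a)-y(V_a))_+$ to one member of each trade $a\in\mathcal A$. The resulting payoffs cover $u$. Thus $I\le v+\sum_i(y_i-\pi_i)_+$.

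An idle participant contributes $y_i$ to this sum. A member of $a\in s$ contributes

$$(\rho_a-h_i(a))_+\le\rho_a+(-\rho_a)_++|h_i(a)|.$$

The terms $y_i$ and $\rho_a$ add up to $y([n])-\langle\hat u,s\rangle$. Moreover,

$$|V_a|(-\rho_a)_+=(\hat u(a)-y(V_a))_+\le(u(a)-y(V_a))_++\sum_{i\in V_a}|h_i(a)|.$$

It follows that

$$I\le\mathrm{LP}(g)-\langle\hat u,s\rangle+2v+2\sum_{a\in s}\sum_{i\in V_a}|h_i(a)|.$$

Take expectations, and apply Cauchy–Schwarz with $\sum_a|V_a|p_a\le n$. ∎

### A.2 Proof of Theorem 1

By the AM–GM inequality,

$$|h_i(a)|\le\Gamma p_ah_i(a)^2+\frac1{4\Gamma p_a}.\tag{6}$$

Since $y(V_a)\ge g(a)$, equations (4) and (6) give $v\le\Gamma\|h\|_p^2$.

*Part (a).* Here $\Gamma=\gamma/4$ and $\mathcal P=\bar{\mathcal S}$, so (5) gives $\mathrm{LP}(g)-\langle\hat u,p\rangle\le D/\gamma$. We also have $2\sqrt n\|h\|_p\le2n/\gamma+\frac\gamma2\|h\|_p^2$. Lemma 2 and $n\le D$ yield

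$$\mathbb E_sI\le3D/\gamma+\gamma\|h\|_p^2 .$$

Summing over rounds gives $3DT/\gamma+\gamma\,\mathsf{Est}=4\sqrt{DT\,\mathsf{Est}}$.

*Part (b).* Let $\Lambda=n(D+2n\gamma)/\Gamma$. Since $\Delta_a(\hat u)\le2n$, Lemma 1 gives $\sum_a|V_a|q_a/(\Gamma p_a)\le\Lambda$ for all $q\in\mathcal P$. By (6) and $q_a\le1$,

$$|\langle h,q\rangle|\le\Gamma\|h\|_p^2+\Lambda/4\qquad\text{for all }q\in\mathcal P.$$

We apply this twice, using $\mathrm{LP}(u)=W(u)$ in between:

$$\mathrm{LP}(g)\le\mathrm{LP}(\hat u)+\tfrac\Lambda4\le W(u)+\Gamma\|h\|_p^2+\tfrac\Lambda2\le W(\hat u)+2\Gamma\|h\|_p^2+\tfrac{3\Lambda}4 .$$

Also, $2\sqrt n\|h\|_p\le\Gamma\|h\|_p^2+\Lambda$. Lemmas 1 and 2 now give

$$\mathbb E_sI\le D/\gamma+2\Lambda+5\Gamma\|h\|_p^2.$$

With $\Gamma=\sqrt{n(D+2n\gamma)/e_0}$, the average regret per round is at most $D/\gamma+7\sqrt{n(D+2n\gamma)e_0}$. Choosing $\gamma=(D/n)^{2/3}e_0^{-1/3}$ proves the claim. ∎

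## Appendix B. The Depth of a Polyhedral Domain

This appendix proves Theorem 2.

**Cells.** For a configuration $\xi=(w,(u^a))$ and a trade $b$, define

$$\delta_b(\xi)=\max_{a\in\mathcal A,\ i\in V_b}|u^a_i(b)-w_i(b)|,\qquad\Delta_b(\xi)=\Delta_b(w).$$

The constraints in Definition 1 then read

$$\delta_b(\xi)^2\le\eta\,\Delta_b(\xi)+\varepsilon^2\qquad\text{for all }b.\tag{7}$$

The functions $\phi$, $\delta_b$ and $\Delta_b$ are nonnegative, continuous and piecewise affine, with finitely many pieces. Hence $[-1,1]^D\times\mathcal U^A$ is a finite union of polytopes, called *cells*, on each of which all these functions are affine.

Choose $\kappa\ge1$ so that each cell has at most $\kappa$ vertices, and every nonzero value of these functions at a vertex lies in $[1/\kappa,\kappa]$.

**Levels.** Within one cell, put $L_{-1}=\emptyset$. For $j\ge0$, let $L_j$ consist of the vertices $\nu$ with the following property:

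> For every trade $b$ with $\delta_b(\nu)>0$, some $\nu'\in L_{j-1}$ has $\Delta_b(\nu')>0$.

By induction, $L_{j-1}\subseteq L_j$. Let $\ell$ be the least $j$ such that, in some cell, $\phi$ is positive at a vertex of $L_j$. Set $\ell=\infty$ if there is no such $j$.

At a vertex of $L_0$, every $u^a$ equals $w$. Then $w\in\mathcal U$, and $\phi=0$ by Assumption 1. Thus $\ell\ge1$.

**Proof of part (a).** Since $\phi\le\kappa$, we may assume $\eta\le1$. Let $\xi$ satisfy (7), and write it as a convex combination $\sum_\nu\lambda_\nu\nu$ of the vertices of its cell. Put $m_j=\sum_{\nu\notin L_{j-1}}\lambda_\nu$, so that $m_0=1$.

If $\nu\notin L_j$, there is a trade $b$ such that $\delta_b(\nu)>0$ and $\Delta_b$ vanishes on $L_{j-1}$. For this trade, $\delta_b(\xi)\ge\lambda_\nu/\kappa$ and $\Delta_b(\xi)\le\kappa m_j$. Substituting into (7) and summing over $\nu\notin L_j$ gives

$$m_{j+1}\le\kappa^3\big(\sqrt{\eta m_j}+\varepsilon\big).\tag{8}$$

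Suppose $\ell<\infty$. Using $\sqrt{\eta\varepsilon}\le\eta+\varepsilon$, induction on (8) gives $m_j\le C(\eta^{1-2^{-j}}+\varepsilon)$ for $j\le\ell$. Since $\phi$ vanishes on $L_{\ell-1}$, we have $\phi(\xi)\le\kappa m_\ell$, as required.

Suppose $\ell=\infty$. Choose $j$ with $L_j=L_{j-1}$, so that $m_{j+1}=m_j$. Then (8) implies $m_j\le\kappa^6\eta+2\kappa^3\varepsilon$. Again $\phi(\xi)\le\kappa m_j$.

**Proof of part (b).** Take a cell that attains $\ell$. Its set $L_0$ is nonempty, since otherwise every $L_j$ would be empty. Let $\xi_j$ be the average of the vertices in $L_j$. For $\theta\in(0,1]$, define

$$t_j=\theta^{1-2^{-j}},\qquad Z=\sum_{j=0}^\ell t_j\in[1,\ell+1],\qquad\xi=\frac1Z\sum_{j=0}^\ell t_j\xi_j .$$

The weights are nonincreasing and satisfy $t_j^2=\theta t_{j-1}$.

Fix a trade $b$ with $\delta_b(\xi)>0$, and let $j$ be the first index with $\delta_b(\xi_j)>0$. Then $j\ge1$, and the definition of $L_j$ gives $\Delta_b(\xi_{j-1})\ge\kappa^{-2}$. Therefore

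$$\delta_b(\xi)^2\le\frac{(\ell+1)^2\kappa^2t_j^2}{Z^2}\le(\ell+1)^2\kappa^4\,\theta\,\Delta_b(\xi).$$

With $\theta=\eta/((\ell+1)^2\kappa^4)$, the configuration $\xi$ satisfies (7) for $\varepsilon=0$. Its excess is at least $t_\ell/(\kappa^2Z)\ge c\eta^\beta$.

No two values of $\ell$ can both satisfy (a) and (b). This proves uniqueness, and shows that $\ell$ does not depend on the choice of cells. ∎

## Appendix C. Regret Guarantee of SquareCB.Market in Mode 2

This appendix proves Theorem 3. Let $e_0=\mathsf{Est}/T\le1$ and $r=e_0^{1-\alpha}=1/\gamma$. Since $\alpha\beta=1-\alpha\le1/2$, we have $(\gamma e_0)^\beta=r$ and $\sqrt{e_0}\le r$. Theorem 2(a) therefore provides a constant $C_1$ such that

$$\omega\big(\gamma e,\sqrt{De}\big)\le C_1r\,(1+e/e_0)\qquad\text{for all }e\ge0.\tag{9}$$

Let $z_{\min}$ be the smallest positive coordinate of any vertex of $\mathcal P$. We take $\Gamma=C_1r/(z_{\min}e_0)$, which has the form stated in the theorem.

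**Lemma 3 (Cost of optimism).** In every round, $\mathrm{LP}(g)\le W(\hat u)+C_1r$.

*Proof.* Let $z$ be a vertex of $\mathcal P$ that attains $\mathrm{LP}(g)$. If $z=0$, the claim follows from $W(\hat u)\ge0$.

Otherwise, let $u^a$ attain (3) for each $a$ with $z_a>0$. Assign any one of these profiles to the remaining trades. Put $e=\max_a\|u^a-\hat u\|_p^2$. By Lemma 1, for all trades $a,b$ and all $i\in V_b$,

$$(u_i^a(b)-\hat u_i(b))^2\le e/p_b\le\gamma e\,\Delta_b(\hat u)+De .$$

Thus every $u^a$ lies in $\mathcal B(\hat u;\gamma e,\sqrt{De})$. The maximum defining $e$ is attained on the support of $z$, so

$$\mathrm{LP}(g)\le\sum_az_au^a(a)-z_{\min}\Gamma e\le W(\hat u)+\omega\big(\gamma e,\sqrt{De}\big)-C_1re/e_0 .$$

Now apply (9). ∎

*Proof of Theorem 3.* The true profile is feasible in (3). Hence $u(a)-y(V_a)\le\Gamma\|h\|_p^2$ for each trade, and $v\le A\Gamma\|h\|_p^2$. Lemmas 1–3 give

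$$\mathbb E_sI\le(C_1+D)r+2A\Gamma\|h\|_p^2+2\sqrt n\,\|h\|_p .$$

Summing over rounds and applying Cauchy–Schwarz,

$$\mathbb E[\mathrm{Regret}(T)]\le(C_1+D)rT+2A\Gamma e_0T+2T\sqrt{ne_0}\le CrT .$$

Finally, $rT=T^\alpha\mathsf{Est}^{1-\alpha}$. ∎

## Appendix D. Lower Bound for Equilibrium Learning

This appendix proves Theorem 4. All observations are independent $\pm1$ variables. For means $\mu,\mu'\in[-\frac12,\frac12]$, the KL divergence between two such variables is at most their $\chi^2$ divergence, which is at most $\frac43(\mu-\mu')^2$.

**The construction.** First consider one context and a horizon $T_0$ that exceeds a sufficiently large constant. Put $\eta=T_0^{-\alpha}$. Theorem 2(b) gives a center $w$ and profiles $u^a\in\mathcal B(w;\eta,0)$ with excess $\phi\ge c\eta^\beta$. Since $\beta<1$, we may assume $\phi\ge2An^2\eta$.

**Every outcome is unstable under some profile.** Fix $(s,\tau)$, and write $G=G_w(s)$ and $I^a=I(s,\tau;u^a)$. Inequality (1) and Lemma 4(c) in Appendix F give

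$$G\le2I^a+n^2\eta\qquad\text{for every }a.\tag{10}$$

Let $\pi$ and $\pi^a$ be the payoffs under $w$ and $u^a$. By Lemma 4(a) and (10),

$$\|\pi^a-\pi\|_1\le n\sqrt{\eta G}\le\tfrac12(G+n^2\eta)\le I^a+n^2\eta .$$

Let $\sigma^a$ be an optimal subsidy under $u^a$, and define

$$y=\pi+\sum_a\big(\sigma^a+|\pi^a-\pi|\big),$$

with absolute values taken coordinatewise. Then $y\ge\pi^a+\sigma^a$ for each $a$, so $y$ covers $(u^a(a))_a$. Since $\pi([n])\le W(w)$, we obtain $\phi\le2\sum_aI^a+An^2\eta$. Therefore

$$\max_aI^a\ge\phi/(4A).\tag{11}$$

**Low regret leaves the profiles indistinguishable.** Let $\mathbb P_a$ be the law of the interaction under $u^a$, and let $R_a$ be the expected regret. Fix a trade $a_0$. If $R_{a_0}>1/(48nA^2\eta)$, then $R_{a_0}\ge cT_0^\alpha$ already. Assume otherwise.

When $s$ is played, at most $n$ entries are observed. By Lemma 4(a), their means under two of the profiles differ by at most $2\sqrt{\eta G_w(s)}$. The chain rule and (10) give

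$$\mathrm{KL}(\mathbb P_{a_0}\|\mathbb P_a)\le6n\eta\,\mathbb E_{a_0}\sum_tG_w(s_t)\le12n\eta R_{a_0}+6n^3\eta^2T_0\le\frac1{2A^2}.$$

The last step holds for large $T_0$ because $\alpha>1/2$. By Pinsker's inequality, the total variation distance is at most $1/(2A)$.

Let $F_a$ be the fraction of rounds in which $I(s_t,\tau_t;u^a)\ge\phi/(4A)$. By (11), $\sum_aF_a\ge1$. Thus some $a$ has $\mathbb E_{a_0}F_a\ge1/A$, and hence $\mathbb E_aF_a\ge1/(2A)$. For this $a$,

$$R_a\ge\frac{T_0\phi}{8A^2}\ge cT_0^{1-\alpha\beta}=cT_0^\alpha .$$

Regrets are nonnegative. In both cases, the regret under a uniformly random $u^a$ is therefore at least $cT_0^\alpha$.

**Aggregating across contexts.** We use the block construction of Qin and Zhang (2026), which builds on Agarwal et al. (2012). Finite depth implies $A\ge2$, by Theorem 5(a). Take $L=\lfloor\log_AN\rfloor$ contexts, and show each for $T_0=\lfloor T/L\rfloor$ consecutive rounds. Any remaining rounds only add regret.

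Let $\mathcal F$ consist of all maps from these contexts to $\{u^a\}_{a\in\mathcal A}$, so that $|\mathcal F|\le N$. Draw the index $a$ independently and uniformly for each context. The index of a block is independent of all earlier observations, so the single-context bound applies in every block. The total is at least

$$cLT_0^\alpha\ge cT^\alpha(\log N)^{1-\alpha}.$$

**Integral markets.** Fix a trade $a$. Give one of its members utility $\pm\varepsilon$, where $\varepsilon=1/(4\sqrt{T_0})$, and give its other members $0$. Set all utilities on other trades to $-1/2$.

By (1), omitting $a$ costs at least $\varepsilon$ under the plus sign. Executing it costs at least $\varepsilon$ under the minus sign. The KL divergence over $T_0$ rounds is at most $1/3$, so the total variation distance is below $1/2$. The two regrets therefore sum to at least $\varepsilon T_0/2=\sqrt{T_0}/8$. Aggregating over $\lfloor\log_2N\rfloor$ contexts completes the proof. ∎

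## Appendix E. Depths of Markets

This appendix proves Theorem 5. By Theorem 2, it suffices to determine the order of $\omega(\eta,0)$ as $\eta\to0$.

### E.1 Integral markets

Consider a configuration with every $u^a\in\mathcal B(w;\eta,0)$. Its linear program is attained at an allocation $s$. By Lemma 4(a),

$$\sum_{a\in s}u^a(a)-W(w)\le n\sqrt{\eta G_w(s)}-G_w(s)\le n^2\eta/4.$$

Thus $\omega(\eta,0)=O(\eta)$, and the depth is infinite. ∎

### E.2 Non-integral markets

**An edge of the polytope.** The polytope $\mathcal P$ has an integral vertex, namely $0$, and a fractional vertex. Its graph is connected, so some edge joins an integral vertex $s$ to a fractional vertex $z$. Define

$$B=\operatorname{supp}s\cup\operatorname{supp}z,\qquad H=B\setminus\operatorname{supp}s .$$

Let $R$ be the set of participants whose constraints are tight at both $s$ and $z$. The edge consists exactly of the points of $\mathcal P$ that are supported on $B$ and tight on $R$.

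We claim that $|H|\ge2$. Otherwise, each participant belongs to at most one trade of $\operatorname{supp}s$ and at most one trade of $H$. The constraint matrix restricted to $B$ is then totally unimodular, by the usual criterion for bipartite incidence matrices. The face of $\mathcal P$ supported on $B$ would have only integral vertices, but $z$ is one of them.

**A hidden price direction.** The incidence matrix with rows $R$ and columns $B$ has kernel spanned by $z-s$. Its row space is therefore the orthogonal complement of $z-s$ in $\mathbb R^B$. Since $|H|\ge2$, this space contains a nonzero vector supported on $H$.

Hence there is $d\in\mathbb R^n$, supported on $R$ and with $\|d\|_\infty=1$, such that $d(V_a)=0$ for all $a\in s$ and $d(V_a)\ne0$ for some $a\in H$.

**The profiles.** Let $y$ equal $1/4$ on $R$ and $0$ elsewhere. Set $w_i(a)=y_i$ for $a\in B$, and $w_i(a)=-1/4$ for $a\notin B$. For $\varepsilon\le1/4$, obtain $u^\pm$ from $w$ by adding $\pm\varepsilon d_i$ to the entries of the trades in $H$.

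The vector $y\pm\varepsilon d$ covers $u^\pm$, with equality on $B$. It is supported on $R$, and $s$ uses every participant of $R$. Its total is therefore $\langle u^\pm,s\rangle$. This shows that $u^\pm$ has an equilibrium, so it belongs to the unrestricted domain.

The maximizers of $\langle w,\cdot\rangle$ over $\mathcal P$ are the points of the edge, and $s$ is the only integral one. Welfare values of allocations under $w$ are multiples of $1/4$. Thus $\Delta_a(w)\ge1/4$ for $a\in H$, and $u^\pm\in\mathcal B(w;4\varepsilon^2,0)$.

For each trade $a$, let $u^a$ be whichever of $u^\pm$ gives it the larger surplus. Evaluating the linear program at $z$ gives

$$\omega(4\varepsilon^2,0)\ge\varepsilon\sum_{a\in H}z_a|d(V_a)|\ge c\varepsilon,$$

because $z_a>0$ on $H$. The depth is $1$. ∎

### E.3 Gross substitutes

Any further buyers value nothing, and any further goods are worthless. For $\varepsilon\le1/10$, let

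$$b^\pm=\big(\tfrac15\pm\varepsilon,\ \tfrac15,\ \tfrac15,\ \tfrac15\mp\varepsilon\big).$$

With the maximum over an empty set equal to $0$, define the first two buyers' values for a bundle $X$ by

$$v_1^\pm(X)=\max_{j\in X\cap\{1,2\}}b_j^\pm+\max_{j\in X\cap\{3,4\}}b_j^\pm,$$

$$v_2(X)=\tfrac15\mathbf 1[X\cap\{1,3\}\ne\emptyset]+\tfrac15\mathbf 1[X\cap\{2,4\}\ne\emptyset].$$

Each valuation is a sum of unit-demand valuations on disjoint sets of goods, so it satisfies gross substitutes. Call these profiles $u^\pm$, and let $w$ be the profile at $\varepsilon=0$.

We have $W(w)=4/5$. To attain it, one of the two buyers must receive $\{1,4\}$ and the other $\{2,3\}$, apart from worthless goods. On such trades $u^\pm=w$. Every other trade of buyer 1 has gap at least $1/5$, and its value changes by at most $2\varepsilon$. Hence $u^\pm\in\mathcal B(w;20\varepsilon^2,0)$.

Put weight $1/2$ on each of four trades: buyer 1 with $\{1,3\}$, buyer 1 with $\{2,4\}$, buyer 2 with $\{1,4\}$, and buyer 2 with $\{2,3\}$. This point lies in $\mathcal P$. Using $u^+$ for the first trade and $u^-$ for the second, its value is $4/5+\varepsilon$. Thus $\omega(20\varepsilon^2,0)\ge\varepsilon$, and the depth is $1$. ∎

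### E.4 Every depth occurs

**The domain.** The market is a triangle on participants $1,2,3$, together with $\ell-1$ isolated pairs $a_1,\dots,a_{\ell-1}$. A profile is specified by a sign $\zeta\in\{-1,1\}$ and numbers $\frac14=\theta_0\ge\theta_1\ge\dots\ge\theta_\ell\ge0$:

| Trade | First member's utility | Second member's utility |
|---|---|---|
| $a_j$ | $-\theta_{j-1}+\zeta\theta_j$ | $-\theta_{j-1}-\zeta\theta_j$ |
| $\{1,2\}$ | $\theta_{\ell-1}+\theta_\ell$ | $\theta_{\ell-1}-\theta_\ell$ |
| $\{1,3\}$ | $\theta_{\ell-1}$ | $\zeta\theta_\ell$ |
| $\{2,3\}$ | $\theta_{\ell-1}$ | $-\zeta\theta_\ell$ |

This domain is a union of two polytopes. Executing $\{1,2\}$ with payoffs $\theta_{\ell-1}+\zeta\theta_\ell$ and $\theta_{\ell-1}-\zeta\theta_\ell$ is an equilibrium. Throughout, let $\eta\le1$.

**Lower bound on the modulus.** Take $\theta_j=\frac14\eta^{1-2^{-j}}$, so that $\theta_j^2\le\eta\theta_{j-1}$. Let $w$ be the profile in the table with $\zeta=0$. Under $w$, trade $a_j$ has gap $2\theta_{j-1}$, and the trades $\{1,3\}$ and $\{2,3\}$ have gap $\theta_{\ell-1}$. The profiles of both signs therefore lie in $\mathcal B(w;\eta,0)$.

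Put weight $1/2$ on each edge of the triangle, and give each edge its more favorable sign. This shows that $\omega(\eta,0)\ge\theta_\ell=\frac14\eta^{1-2^{-\ell}}$.

**Upper bound on the modulus.** Take any configuration whose profiles lie in $\mathcal B(w;\eta,0)$. Fix one of its profiles $u$, with parameters $(\zeta,\theta)$. By Lemma 4(c), every other profile $u'$ in the configuration satisfies

$$|u_i'(b)-u_i(b)|\le C\sqrt{\eta(\Delta_b(u)+\eta)}\qquad\text{for all }b\text{ and }i\in V_b.\tag{12}$$

The trade $\{1,2\}$ has gap zero under $u$. Hence the parameters $\theta'_{\ell-1}$ and $\theta'_\ell$ of $u'$ are within $C\eta$ of $\theta_{\ell-1}$ and $\theta_\ell$.

The pairs $a_j$ have nonpositive surplus and do not affect the linear program. Also, $\mathrm{LP}(u)=W(u)\le W(w)+C\eta$ by Lemma 4(b). There are two cases.

- *All profiles have sign $\zeta$.* Their triangle surpluses are within $C\eta$ of those of $u$. The excess is then at most $C\eta$.
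- *Some profile $u'$ has sign $-\zeta$.* Apply (12) to $a_j$ for $j<\ell$, and to $\{1,3\}$ for $j=\ell$. These trades have gap at most $2\theta_{j-1}$ under $u$, so
$$\theta_j\le\theta_j+\theta_j'\le C\sqrt{\eta(\theta_{j-1}+\eta)}\qquad\text{for }j=1,\dots,\ell .$$
Induction gives $\theta_\ell\le C\eta^{1-2^{-\ell}}$. All triangle surpluses are within $2\theta_\ell+C\eta$ of those of $u$, so the excess is at most $C\eta^{1-2^{-\ell}}$.

Thus $\omega(\eta,0)=\Theta(\eta^{1-2^{-\ell}})$, and the depth is $\ell$. ∎

## Appendix F. Supporting Lemma

**Lemma 4 (Nearby profiles have comparable gaps).** Let $u\in\mathcal B(w;\eta,0)$ and $s\in\mathcal S$.

(a) The trades of $s$ have at most $n$ entries in total. On each of these entries, $|u_i(a)-w_i(a)|\le\sqrt{\eta G_w(s)}$.

(b) $W(w)\le W(u)\le W(w)+n^2\eta/4$.

(c) $G_w(s)\le2G_u(s)+n^2\eta$. Consequently, $\Delta_a(w)\le2\Delta_a(u)+n^2\eta$ for every trade $a$.

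*Proof.* The trades of $s$ are disjoint, and each has $\Delta_a(w)\le G_w(s)$. This proves (a), which in turn gives

$$|\langle u-w,s\rangle|\le n\sqrt{\eta G_w(s)}.$$

Applying this to an optimal allocation for $w$ yields $W(u)\ge W(w)$. For every $s$, it also yields

$$\langle u,s\rangle-W(w)\le n\sqrt{\eta G_w(s)}-G_w(s)\le n^2\eta/4,$$

which completes (b). Finally,

$$G_u(s)\ge W(w)-\langle u,s\rangle\ge G_w(s)-n\sqrt{\eta G_w(s)}\ge\tfrac12G_w(s)-\tfrac12n^2\eta .$$

This is the first claim of (c). Minimizing over $s\ni a$ gives the second. ∎
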